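\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Large cliques and the range of the Gaussian approximation\\
for random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Hard random geometric graphs with independent coordinates are a null model for
the proximity structure of high-dimensional data. Erba, Ariosto, Gherardi and
Rotondo showed that the probability that $M$ nodes form a clique tends to a
Gaussian integral when the dimension $d$ diverges at fixed $M$. In this work, we
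determine how far their formula extends to growing $M$, at constant edge density.
For bounded i.i.d.\ coordinates such that distances sharing a node are
correlated, and for $M\to\infty$ with $d\gg\log M$, the formula is off by a
factor $\exp[(K+o(1))M(\log M)^{3/2}/\sqrt d+o(1)]$, with $K$ explicit. On the
Euclidean hypercube $K=185\sqrt2/84$, so the formula is asymptotically exact for
all clique sizes up to $M(d)$ if and only if $M(d)=o(\sqrt d/\log^{3/2}d)$. When
$d$ is proportional to $\log M$, we obtain the exact exponential rate of the
clique probability for bounded log-concave coordinates and $p$-norms with
$1\le p<\infty$. It is the value of a one-dimensional transport problem with an
information constraint.
\end{abstract}

\section{Introduction}

A random geometric graph (RGG) is built by drawing independent points in
$\mathbb R^d$ and joining the pairs that lie within a cutoff distance
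\cite{Penrose}. When the coordinates are independent, it describes data with no
structure at all. Its clique probabilities then say how often a tight cluster of
a given size appears by chance.

On the sphere and on the torus, an RGG with a fixed number of nodes approaches an
Erd\H os--R\'enyi graph as $d\to\infty$ \cite{DGLU,FGKS}. On the hypercube it
does not \cite{DC}. Erba, Ariosto, Gherardi and Rotondo \cite{EAGR} identified
the limit through the multivariate central limit theorem (CLT), and expressed the
density of $M$-cliques as a Gaussian orthant probability. They point out that
their argument needs $M$ fixed, because the $d^{-1/2}$ correction may depend on
$M$. They also propose to compute corrections as a way into lower dimensions.

General limit theorems do not settle how large $M$ can be. The Gaussian clique
density is $e^{-\Theta(M\log M)}$, so the additive error bounds of
high-dimensional CLTs \cite{CCK} exceed it once $M\gg\log d/\log\log d$. The
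relative error bounds of \cite{FK,Rect} concern the unlikely event of leaving a
set, whereas a clique is the unlikely event that $\binom M2$ constraints all
hold. The closest results on growing cliques are for spherical and Gaussian
inner-product graphs. There the leading correction to the Erd\H os--R\'enyi value
comes from triangles and has order $M^3/\sqrt d$ in the exponent
\cite{MSX,HMS1,HMS2}. In lower dimension, including $d\asymp\log M$, Deka, Luo
and Wu \cite{DLW} found the exponent of those models up to constant factors.

In this work, we treat the model of \cite{EAGR}, where the mechanism is
different. A large clique forms because each node is unusually close to the bulk
of the distribution, and each node contributes one Cram\'er-type correction. We
assume bounded i.i.d.\ coordinates, a constant edge density, and a non-zero
correlation between distances sharing a node. The last condition is what makes
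the limit differ from Erd\H os--R\'enyi. Our results are the following:
\begin{itemize}
\item[(i)] for $M\to\infty$ and $d\gg\log M$, the logarithm of the ratio between
the true and the Gaussian clique densities is
$(K+o(1))M(\log M)^{3/2}/\sqrt d+O(1/M)$, where $K$ is an explicit combination of
third moments (Theorem~\ref{thm:main});
\item[(ii)] if $K\ne0$, as on the hypercube with the $1$-norm or the $2$-norm,
the range of validity of the Gaussian formula is exactly
$M=o(\sqrt d/\log^{3/2}d)$ (Corollary~\ref{cor:zone}). This reaches probabilities
$\exp(-o(\sqrt{d/\log d}))$, well beyond the range $\exp(-o(d^{1/3}))$ of
Cram\'er's theorem for a single sum;
\item[(iii)] for $d\asymp\log M$, log-concave coordinates and $1\le p<\infty$, we
find the exact exponential rate of the clique density (Theorem~\ref{thm:log}).
\end{itemize}

Section~\ref{sec:def} defines the model and the constant $K$.
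Section~\ref{sec:tools} estimates the probability of a missing link between two
points drawn from arbitrary, possibly very small, sets. Section~\ref{sec:res}
derives (i) and (ii), and Section~\ref{sec:log} derives (iii).

\section{Hard random geometric graphs and their Gaussian limit}
\label{sec:def}

\textbf{Note on notation:} constants $c,C$ and implicit constants may depend on
$\tau,p,r_0$ below and on quantities declared fixed, but never on $M$ or $d$.
Inequalities are claimed for $M$ large enough. We write $\Phi$ for the standard
normal distribution function.
\medskip

Fix $0<p<\infty$ and a probability measure $\tau$ with compact support
$\Omega\subset\mathbb R$. Let $X,Y$ be independent with law $\tau$, and set
$\mu=\E|X-Y|^p$. Nodes are drawn independently from $\nu=\tau^{\otimes d}$, and
superscripts denote coordinates. Two nodes $x,y$ are linked if $\|x-y\|_p\le r$,
where
\begin{equation}
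r^p=d\mu+r_0\sqrt d+O(1),\qquad r_0\in\mathbb R\ \text{fixed}.
\end{equation}
By the Berry--Esseen theorem, this covers the choice of $r$ that gives a
prescribed edge density in $(0,1)$. Let $\rho_{M,d}$ be the probability that $M$
nodes form a clique. A graph with $N$ nodes has $\binom NM\rho_{M,d}$ such
cliques on average.

We use the Hoeffding decomposition
\[
|x-y|^p=\mu+g(x)+g(y)+w(x,y),\qquad g(x)=\E|x-Y|^p-\mu ,
\]
in which $\E g(X)=0$ and $\E w(x,Y)=0$ for all $x$. Put
\[
\beta=\E g(X)^2,\qquad \sigma^2=\E w(X,Y)^2,\qquad \kappa=\frac{\sigma^2}{4\beta}.
\]
Here $\beta$ is the covariance of $|X-Y|^p$ and $|X-Y'|^p$, for an independent
copy $Y'$ of $Y$. \emph{We assume $\beta>0$ throughout.} Then $\sigma>0$ too:
otherwise $w(x,x)=0$ on $\Omega$ by continuity, and $g$ would be constant there.

For fixed $M$, the result of \cite{EAGR} says that $\rho_{M,d}$ tends to
\begin{equation}
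\rho_{M,\infty}=\PP\big(\sqrt\beta\,(Z_i+Z_j)+\sigma Z_{ij}\le r_0
\ \text{ for all }1\le i<j\le M\big),
\end{equation}
where the $Z_i$ and $Z_{ij}$ are independent standard Gaussians. Indeed this
vector has the covariance computed there, with diagonal entries
$2\beta+\sigma^2$. Writing $g=g(X)$, $g'=g(Y)$ and $w=w(X,Y)$, we define
\begin{equation}\label{eq:K}
\begin{gathered}
K=K_1-\kappa K_2,\qquad
K_1=-\frac{2^{3/2}}{\sigma^3}\cdot\frac43\kappa^3\,\E[g^3],\\
K_2=\frac{2^{3/2}}{\sigma^3}
\Big(4\kappa^2\,\E[gg'w]-2\kappa\,\E[gw^2]+\frac16\E[w^3]\Big).
\end{gathered}
\end{equation}

\section{Moderate deviations of distances in high dimension}
\label{sec:tools}

In this section $M\to\infty$ and $d/\log M\to\infty$. We set
\[
L=\log M,\qquad b=\sqrt{2L},\qquad \eps=L^{3/2}/\sqrt d .
\]
Define the \emph{height} of a point and the \emph{interaction} of a pair by
\[
U(x)=\frac b2+\frac1{\sigma\sqrt d}\Big(\sum_{k}g(x^k)-\frac{r^p-d\mu}2\Big),
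\qquad W(x,y)=\frac1{\sigma\sqrt d}\sum_k w(x^k,y^k).
\]
We abbreviate $U=U(x)$ and $U'=U(y)$. The indicator of a missing link is
\[
f(x,y)=\mathbf 1\{U+U'+W>b\}.
\]
Let $F(u)=\nu(U\le u)$. The quantity $\rho_{M,\infty}$ is the clique probability
of the \emph{Gaussian model}. In that model a point is just a height, with
distribution function
\[
F_\infty(u)=\Phi\big(2\sqrt\kappa\,(u-b/2+r_0/2\sigma)\big),
\]
and links are missing independently with probability $\Phi(U+U'-b)$.

\paragraph{Basic estimates.}
By Hoeffding's inequality, for each fixed $k$ there is $C$ such that in both
models
\begin{equation}\label{eq:tail}
\PP(|U|>Cb)\le M^{-k}.
\end{equation}
Cram\'er's theorem \cite[Ch.~VIII]{Petrov} concerns a sum $S_d$ of bounded
i.i.d.\ variables with mean $0$, variance $1$ and third moment $m_3$. For
$0\le y=o(\sqrt d)$, it gives
\[
\PP(S_d\le-y\sqrt d)=\Phi(-y)\exp\Big(-\frac{m_3y^3}{6\sqrt d}
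+O\Big(\frac{y^4}d+\frac{1+y}{\sqrt d}\Big)\Big).
\]
Also $(\log\Phi)'(-y)=y+O(1)$ for $y\ge0$. Hence, uniformly for
$-Cb\le u\le b/4$,
\begin{gather}
\log\frac{F(u)}{F_\infty(u)}
=K_1\eps+O\Big(\frac{(1+|u|)L}{\sqrt d}+\frac{L^2}d\Big),\label{eq:F}\\
(\log F_\infty)'(u)=2\kappa b+O(1+|u|),\qquad
\log F_\infty(0)=-\kappa L+\frac{\kappa r_0b}\sigma+O(\log L).\label{eq:Finf}
\end{gather}

Heights near zero become typical under the tilted measure
$d\nu_*=Z_*^{-1}e^{-2\kappa bU}d\nu$. We have $\nu_*=\tau_*^{\otimes d}$, where
$d\tau_*\propto e^{-\lambda g}d\tau$ and $\lambda=2\kappa b/(\sigma\sqrt d)$.
Note that
\begin{equation}\label{eq:proj}
\sup_x\Big|\int w(x,y)\,\tau_*(dy)\Big|=O(b/\sqrt d).
\end{equation}
Let $m(z)=\iint e^{zW}d\nu_*d\nu_*$. The joint cumulant generating function of
$g+g'$ and $w$ is analytic near the origin, and these two variables are
uncorrelated. Expanding it to third order gives, for complex $|z|\le c\sqrt d$,
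\begin{gather}
\log Z_*=\log F_\infty(0)+K_1\eps+O(L^2/d+\log L),\label{eq:Z}\\
\log m(z)=\frac{z^2}2+\Theta(z)+O\Big(\frac{(b+|z|)^4}d\Big),\qquad
(\log m)'(z)=z+O\Big(\frac{(b+|z|)^2}{\sqrt d}\Big),\label{eq:m}
\end{gather}
where
\[
\Theta(z)=\frac{4\kappa^2b^2z\,\E[gg'w]-2\kappa bz^2\,\E[gw^2]+z^3\E[w^3]/6}
{\sigma^3\sqrt d},\qquad \Theta(b)=K_2\eps .
\]

\paragraph{A lower bound on missing links.}
Given the rest of a clique, a node is confined to an intersection of many balls.
We thus need estimates that hold for arbitrary sets. The first one combines the
coordinate-by-coordinate method of Marton \cite{Marton} with exponential tilting
of martingales, as in \cite{GH}.

\begin{proposition}\label{prop:lower}
Fix $C_0$, and let $\log L+L^2/d\le\ell\le C_0L$. Let $P_1,P_2$ be probability
measures with densities at most $e^\ell$ with respect to $\nu_*$. Then for
$b/2\le t\le2b$,
\[
\log (P_1\otimes P_2)(W>t)\ge-\frac{t^2}2+\Theta(t)
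-C\Big(L\sqrt{\ell/d}+\sqrt L\,(L/d)^{1/5}+\log L\Big).
\]
\end{proposition}

\begin{proof}
Let $z\in[b/4,3b]$, to be chosen later, and $\theta=z/(\sigma\sqrt d)$. For
probability densities $a,a'$ with respect to $\tau_*$, put
\[
\psi_{a,a'}(\theta)=\log\iint e^{\theta w(x,y)}a(x)a'(y)\,d\tau_*d\tau_*,
\qquad\psi=\psi_{1,1}.
\]
Suppose that $\|a-1\|_1+\|a'-1\|_1=O(h)$. Then $\psi''_{a,a'}-\psi''=O(h)$ on
$[0,\theta]$, and $\psi'_{a,a'}(0)-\psi'(0)=O(h^2+\theta h)$ by \eqref{eq:proj}.
Integrating,
\begin{equation}\label{eq:psi}
\psi'_{a,a'}(\theta)-\psi'(\theta)=O(h^2+\theta h),\qquad
\psi_{a,a'}(\theta)-\psi(\theta)=O(\theta h^2+\theta^2h).
\end{equation}

Let $a_k$ and $a_k'$ be the densities of $x^k$ under $P_1$ and of $y^k$ under
$P_2$, given the earlier coordinates. Put $\psi_k=\psi_{a_k,a_k'}$ and
\[
h_k^2=\|\sqrt{a_k}-1\|_2^2+\|\sqrt{a_k'}-1\|_2^2,\qquad H=\sum_kh_k^2 .
\]
Let $\QQ$ be the law under which $(x^k,y^k)$ has conditional density
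$e^{\theta w-\psi_k(\theta)}a_ka_k'$. The densities $a_k,a_k'$ are within $2h_k$
of $1$ in $L^1$, and so are their normalized square roots. Moreover
$\int\sqrt{a_k}\int\sqrt{a_k'}\le e^{-h_k^2/2}$. Applying \eqref{eq:psi} to both
pairs gives
\[
\E_\QQ\big[(a_k(x^k)a_k'(y^k))^{-1/2}\,\big|\,\text{past}\big]
\le e^{-h_k^2/2+C\theta h_k^2+C\theta^2h_k}\le e^{-h_k^2/4+C'\theta^4}.
\]
Since $\prod_ka_k(x^k)a_k'(y^k)\le e^{2\ell}$ and $d\theta^4=O(\ell)$, the
resulting supermartingale yields $\E_\QQ e^{H/4}\le e^{C\ell}$. Hence
$\E_\QQ H=O(\ell)$, and $\QQ(H>C_1\ell)\le1/L$ for some $C_1$. On the event
$H\le C_1\ell$, \eqref{eq:psi} and Cauchy--Schwarz give
\[
\Big|\sum_k\psi_k'(\theta)-d\psi'(\theta)\Big|\le\Delta,\qquad
\Big|\sum_k\psi_k(\theta)-d\psi(\theta)\Big|\le\theta\Delta,\qquad
\Delta=C_2\sqrt{L\ell}.
\]
These constants do not depend on $z$. We now choose $z$ so that
$d\psi'(\theta)=\sigma\sqrt d\,t+\Delta$. By \eqref{eq:m} this is possible, with
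$z=t+O(L/\sqrt d)$.

Under $\QQ$, the variable $S=W-\sum_k\psi_k'(\theta)/(\sigma\sqrt d)$ is a sum of
martingale differences $\xi_k=O(d^{-1/2})$. Their conditional variances add up to
$V=1+O(\theta+\sqrt{H/d})$. The Heyde--Brown inequality, in the form of
\cite{Haeusler}, states that
\[
\sup_y|\QQ(S\le y)-\Phi(y)|\le C\Big(\sum_k\E_\QQ\xi_k^4+\E_\QQ(V-1)^2\Big)^{1/5}.
\]
The right side is at most $C_3(L/d)^{1/5}$. With $\eta=C_3(L/d)^{1/5}+1/L$, the
event $\{0<S\le12\eta,\ H\le C_1\ell\}$ therefore has $\QQ$-probability at least
$\eta\ge1/L$. On this event $t<W\le t+12\eta+2\Delta/(\sigma\sqrt d)$, and
\[
\frac{d(P_1\otimes P_2)}{d\QQ}=e^{-zW+\sum_k\psi_k(\theta)}
\ge m(z)\,e^{-zt-12z\eta-3\theta\Delta}.
\]
Finally, $\log m(z)-zt=-t^2/2+\Theta(t)+O(L^2/d)$ by \eqref{eq:m}, and both
$L^2/d$ and $\theta\Delta$ are $O(L\sqrt{\ell/d})$.
\end{proof}

\paragraph{A sharp comparison of one link.}
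For larger $d$ we need a vanishing relative error. We obtain it from a
hypercontractive estimate for complex kernels. Norms are taken with respect to
$\nu_*$.

\begin{proposition}\label{prop:hyper}
Let $0<s\le1$. Let $v$ be a symmetric complex kernel on $\Omega^2$ with
$\iint v\,d\tau_*d\tau_*=0$, $|v|\le s/2$ and $|\int v(x,y)\tau_*(dy)|\le\eta$
for all $x$. Then for all complex $a,a'$,
\[
\Big|\iint a(x)a'(y)\prod_{k=1}^d\big(1+v(x^k,y^k)\big)\,d\nu_*d\nu_*\Big|
\le e^{2d\eta^2/s}\|a\|_{1+s}\|a'\|_{1+s}.
\]
\end{proposition}

\begin{proof}
Let $d=1$, and let $\bar a$ be the mean of $a$. The convexity inequality
\cite{RX} states that $|\bar a|^2+s\|a-\bar a\|_{1+s}^2\le\|a\|_{1+s}^2$. So the
vector $(|\bar a|,\sqrt s\,\|a-\bar a\|_1)$ has length at most $\|a\|_{1+s}$, and
likewise for $a'$. Split both functions into mean and centred part. The integral
is then bounded by the pairing of these two vectors through the matrix
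\[
\begin{pmatrix}1&\eta/\sqrt s\\ \eta/\sqrt s&1/2\end{pmatrix},
\]
whose norm is at most $1+2\eta^2/s$. The general case follows because operator
norms from $L^{1+s}$ to $L^{1+1/s}$ are multiplicative under tensor products, by
Minkowski's inequality \cite{Beckner}.
\end{proof}

When $d\ge L^{13/5}$ we write
\[
\gamma=L^{5/4}/\sqrt d+M^{-2}.
\]
In this range $\gamma\to0$, $\eps=o(b)$ and $L^2/d\le\gamma$. By \eqref{eq:F},
\eqref{eq:Finf} and \eqref{eq:Z}, for every fixed $u$,
\begin{equation}\label{eq:crude}
Z_*=M^{-\kappa}e^{O(b)},\qquad F(u),\,F_\infty(u)=Z_*e^{2\kappa bu+o(b)} .
\end{equation}

\begin{proposition}\label{prop:link}
Let $d\ge L^{13/5}$, and fix $u_0,\Gamma>0$. Uniformly over $|\delta|\le\gamma$
and measurable $A,B:\Omega^d\to[0,1]$ that vanish where the height exceeds $u_0$,
\[
\iint A(x)B(y)f\,d\nu d\nu
=e^{K_2\eps-b\delta+O(\gamma)}\iint A(x)B(y)\,\Phi(U+U'+\delta-b)\,d\nu d\nu
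+O\Big(\frac{\gamma e^{-\Gamma b}}{M^{1+2\kappa}}\Big).
\]
\end{proposition}

\begin{proof}
Put $a=Ae^{(2\kappa+1)bU}$ and $a'=Be^{(2\kappa+1)bU'}$. Both are at most
$e^{(2\kappa+1)u_0b}$. Define two finite positive measures on $\mathbb R$:
\begin{itemize}
\item $\Lambda_1$ is the image of $aa'e^{bW}m(b)^{-1}\nu_*\otimes\nu_*$ under
$U+U'+W-b$;
\item $\Lambda_0$ is the image of $aa'\,\nu_*\otimes\nu_*$ under $U+U'+\delta$,
convolved with the standard Gaussian.
\end{itemize}
With $\chi(s)=e^{-bs}\mathbf 1\{s>0\}$, direct substitution gives
\begin{equation}\label{eq:tilt}
\begin{split}
\iint ABf\,d\nu d\nu&=Z_*^2e^{-b^2}m(b)\int\chi\,d\Lambda_1,\\
\iint AB\,\Phi(U+U'+\delta-b)\,d\nu d\nu
&=Z_*^2e^{-b^2/2+b\delta}\int\chi\,d\Lambda_0 .
\end{split}
\end{equation}

\textbf{1) Fourier transforms.} Let $|t|\le T=c\sqrt d$ with $c$ small, and
$z=b+it$. Let $1+v$ be the kernel $e^{zw/(\sigma\sqrt d)}$ divided by its mean
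under $\tau_*\otimes\tau_*$. Then $v=O(|z|/\sqrt d)$, and
$\int v(x,y)\tau_*(dy)=O(|z|^2/d)$ by \eqref{eq:proj}. In terms of the polynomial
\[
G(\xi)=\iint aa'e^{it(U+U')}\prod_k\big(1+\xi v(x^k,y^k)\big)\,d\nu_*d\nu_*,
\]
and using \eqref{eq:m}, we have
\[
\widehat\Lambda_0(t)=e^{it\delta-t^2/2}G(0),\qquad
\widehat\Lambda_1(t)=e^{-ibt}\frac{m(z)}{m(b)}G(1)
=e^{-t^2/2+O(|t|(b+|t|)^2/\sqrt d)}G(1).
\]

Let $q=1+1/b$, and suppose $|t|\le4b$. For complex $|\xi|\le1/\gamma$ we have
$\xi v=O(L^{-3/4})$. So Proposition~\ref{prop:hyper} applies to $\xi v$ with
$s=1/b$ and $\eta=O(L/(\gamma d))$, and $d\eta^2/s=O(1)$. Thus
$|G|\le C\|a\|_q\|a'\|_q$ on this disc. The Schwarz lemma gives
$|G(1)-G(0)|\le C\gamma\|a\|_q\|a'\|_q$, and therefore
\[
|\widehat\Lambda_1(t)-\widehat\Lambda_0(t)|
\le C\gamma e^{-t^2/4}\|a\|_q\|a'\|_q .
\]
For $4b\le|t|\le T$, Proposition~\ref{prop:hyper} with $s=1$ gives
$|G(1)|\le e^{Ct^4/d+Cb}$. Both transforms are then at most $e^{-t^2/4+Cb}$, if
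$c$ is small enough. Altogether,
\[
\int_{-T}^T|\widehat\Lambda_1-\widehat\Lambda_0|\,dt
\le C\gamma\big(\|a\|_q\|a'\|_q+M^{-5}\big).
\]

\textbf{2) Smoothing.} The indicator of a bounded interval $I$ has a majorant and
a minorant at $L^1$ distance $2\pi/T$ from it, whose Fourier transforms are
supported in $[-T,T]$. These are Selberg's functions \cite{Vaaler}. Since
$\Lambda_0$ has density at most $\|a\|_1\|a'\|_1$, Fourier inversion gives
\[
|\Lambda_1(I)-\Lambda_0(I)|\le
C\Big(|I|+\frac1T\Big)\int_{-T}^T|\widehat\Lambda_1-\widehat\Lambda_0|\,dt
+\frac CT\|a\|_1\|a'\|_1 .
\]
Now $\chi=\int_0^\infty be^{-bs}\mathbf 1_{(0,s]}\,ds$ and $1/T=O(\gamma/b)$.
Hence
\begin{equation}\label{eq:smooth}
\Big|\int\chi\,d\Lambda_1-\int\chi\,d\Lambda_0\Big|
\le\frac{C\gamma}b\big(\|a\|_q\|a'\|_q+M^{-5}\big).
\end{equation}

\textbf{3) Relative error.} Fix a large $\Gamma'$. Let
$\tilde a=a\mathbf 1\{U\ge-\Gamma'\}$ and $n_a=\|\tilde a\|_1+e^{-\Gamma'b}$.
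Then $\|a\|_1\le n_a$, so
\[
\|a\|_q\le n_a\big(\|a\|_\infty/n_a\big)^{1/(b+1)}\le Cn_a .
\]
The same holds for $a'$. On $[0,1]$ the density of $\Lambda_0$ is at least
$c\|\tilde a\|_1\|\tilde a'\|_1$, so
$\int\chi\,d\Lambda_0\ge c\|\tilde a\|_1\|\tilde a'\|_1/b$. The right side of
\eqref{eq:smooth} is therefore at most
\[
C\gamma\Big(\int\chi\,d\Lambda_0+e^{((2\kappa+1)u_0-\Gamma')b}\Big).
\]
Insert this in \eqref{eq:tilt}, where $m(b)=e^{b^2/2+K_2\eps+O(\gamma)}$ and
$Z_*^2e^{-b^2}m(b)=M^{-1-2\kappa}e^{O(b)}$. The claim follows for $\Gamma'$ large
enough.
\end{proof}

\section{Large cliques reveal that the dimension is finite}
\label{sec:res}

We can now compare the two clique densities.

\begin{theorem}\label{thm:main}
Let $\tau$ have compact support, let $0<p<\infty$, and assume $\beta>0$. If
$M\to\infty$ and $d/\log M\to\infty$, then
\[
\log\frac{\rho_{M,d}}{\rho_{M,\infty}}
=(K+o(1))\,\frac{M(\log M)^{3/2}}{\sqrt d}+O\Big(\frac1M\Big),
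\]
with $K$ given by \eqref{eq:K}. For $d\ge(\log M)^{13/5}$, the term $o(1)$ is
$O((\log M)^{-1/4})$.
\end{theorem}

On the hypercube, $K=185\sqrt2/84$ for $p=2$ and $K=68\sqrt5/21$ for $p=1$ (see
Appendix~\ref{app:cube}).

\begin{corollary}\label{cor:zone}
Assume in addition that $K\neq0$, and let $M(d)\ge2$. As $d\to\infty$,
\[
\max_{2\le M\le M(d)}\Big|\frac{\rho_{M,d}}{\rho_{M,\infty}}-1\Big|\to0
\quad\Longleftrightarrow\quad M(d)=o\Big(\frac{\sqrt d}{\log^{3/2}d}\Big).
\]
If $M\sim c\sqrt d/\log^{3/2}d$ with $c>0$, the ratio tends to
$\exp(2^{-3/2}Kc)$. On the Euclidean hypercube this limit is $\exp(185c/168)$.
\end{corollary}

\begin{proof}
The limit follows from Theorem~\ref{thm:main}, because $\log M\sim\frac12\log d$.
It shows that the condition on $M(d)$ is necessary. For sufficiency, take the
maximizing $M$ and pass to a subsequence along which it is constant or diverges.
The CLT handles the first case, and Theorem~\ref{thm:main} the second.
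\end{proof}

We prove Theorem~\ref{thm:main} separately for $d\ge L^{13/5}$ and for
$L\ll d\le L^{13/5}$.

\paragraph{The range $d\ge L^{13/5}$.}
We will turn one model into the other, one link and one node at a time, as in
Lindeberg's method and in the counting lemma for graph limits \cite{Lovasz}. Each
step must have a small error relative to the clique density itself. This needs a
priori control on the nodes of a clique.

Call $y\in\Omega^d$ \emph{regular} if
$\int e^{bW(x,y)}\nu_*(dx)\le e^{b^2/2+b}$. For $y\sim\nu$, the logarithm of this
integral is a sum of $d$ i.i.d.\ terms, each $O(L/d)$ by \eqref{eq:proj}. Its
mean is $b^2/2+O(\eps)$, because $\E w(x,Y)=0$. By Hoeffding's inequality, the
irregular points have measure at most $e^{-cd/L}$, which is smaller than any
power of $1/M$. In the Gaussian model every point counts as regular.

\begin{proposition}\label{prop:trunc}
Let $d\ge L^{13/5}$ and fix $u_0\ge0$. Call a point \emph{admissible} if it is
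regular and has height at most $u_0$. In both models:
\begin{enumerate}
\item given at most $M$ admissible points $y_j$, the integral of
$\prod_j(1-f_j(x,y_j))$ over admissible $x$ is at least $M^{-\kappa}e^{-Cb}$.
Here each $f_j$ may be the missing-link kernel of the model, or
$\Phi(U+U'+\delta-b)$ with $|\delta|\le1$;
\item if $u_0$ is large enough, then $M$ points conditioned to form a clique are
all admissible with probability $1-O(1/M)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{1)} Restrict $x$ to heights at most $u=-u_0-2$. There the Gaussian
kernels are at most $\Phi(-b-1)\le1/(4M)$. For the geometric kernel and
admissible $y$, Markov's inequality and \eqref{eq:crude} give
\[
\nu\big(x:U(x)\le u,\ f(x,y)=1\big)
\le Z_*e^{2\kappa bu}\,e^{-b(b+2)}e^{b^2/2+b}\le\frac{F(u)}{4M}.
\]
Use $\prod(1-f_j)\ge1-\sum f_j$ and discard the irregular $x$. The integral is at
least $F(u)/2$, or $F_\infty(u)/2$ in the Gaussian model, and \eqref{eq:crude}
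concludes.

\textbf{2)} Here $\nu$ and $f$ denote the measure and kernel of either model. Add
a \emph{ghost} point of mass $\zeta=M^{-\kappa-3}$ and height $-\infty$, linked
to every point including itself. Let $\cZ_n$ be the total weight of $n$-cliques
in the enlarged space, and let $\PP_n$ be the normalized law of such a clique.
The conditional law of one point given the others has normalizing constant at
least $\zeta$. In particular, an irregular point occurs with $\PP_M$-probability
$O(1/M)$.

Let $n=M-1$. Part 1 with $u_0=0$ gives $\cZ_n\ge(M^{-\kappa}e^{-Cb})^n$. Let $J$
be the set of indices of points with height above $-\Gamma_0$. By
\eqref{eq:crude}, the configurations with $|J|<n/b$ have weight at most
\[
2^n\big(M^{-\kappa}e^{(C-2\kappa\Gamma_0)b}\big)^{n(1-1/b)},
\]
with $C$ independent of $\Gamma_0$. Since $M^{\kappa/b}=e^{\kappa b/2}$, we can
fix $\Gamma_0$ so that $\PP_n(|J|<n/b)\le e^{-n}$.

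Let $u_0\ge\Gamma_0+2$, $\zeta'=\zeta^2M^{-4}$ and $\varphi=e^b/M$. Suppose that
$A,B$ take values in $[0,1]$ and have integrals at least $\zeta'$. Suppose also
that they are supported on heights above $u_0$ and above $-\Gamma_0$,
respectively. Then
\begin{equation}\label{eq:high}
\iint ABf\,d\nu d\nu\ge\varphi\int A\,d\nu\int B\,d\nu .
\end{equation}
In the Gaussian model this holds because $\Phi(2-b)\ge\varphi$. In the geometric
model, restrict $A$ and $B$ to heights at most $Cb$, which by \eqref{eq:tail}
keeps at least half of each. The normalized restrictions have densities
$e^{O(L)}$ with respect to $\nu_*$. Under their product,
Proposition~\ref{prop:lower} gives the event $W>b-2$ probability at least
$M^{-1}e^{2b-o(b)}$. This proves \eqref{eq:high}.

For $(x_1,\dots,x_n)\sim\PP_n$, set
\[
A_j(x)=\mathbf 1\{U(x)>u_0\}\prod_{i\le j}(1-f(x,x_i)),\qquad Y_j=\int A_j\,d\nu .
\]
Let $\E^{j}$ denote expectation given all points except $x_j$. Apply
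\eqref{eq:high} to $A_{j-1}$ and to
$B(y)=\mathbf 1\{U(y)>-\Gamma_0\}\prod_{i\ne j}(1-f(y,x_i))$. This gives
\[
\E^{j}Y_j\le Y_{j-1}\,\E^{j}\big[1-\varphi\mathbf 1\{j\in J\}\big]+\zeta'/\zeta .
\]
The last term covers the case where one of the two integrals is below $\zeta'$,
since then $Y_{j-1}\E^j\mathbf 1\{j\in J\}\le\zeta'/\zeta$. Multiply by
$\prod_{i>j}(1-\varphi\mathbf 1\{i\in J\})$, take expectations, and telescope:
\[
\E Y_n\le\E(1-\varphi)^{|J|}+M\zeta'/\zeta
\le e^{-n}+e^{-\varphi n/b}+\zeta M^{-3}.
\]
As $\cZ_M\ge\zeta\cZ_n$, we get $\PP_M(U(x_M)>u_0)\le\E Y_n/\zeta=O(M^{-3})$.

Finally, suppose that all points but one are admissible or ghosts. By part 1, the
remaining point is a ghost with conditional probability at most
$\zeta M^\kappa e^{Cb}\le M^{-2}$. So all $M$ points are admissible with
$\PP_M$-probability $1-O(1/M)$. Conditioning on the absence of ghosts can only
increase this probability.
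\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $d\ge L^{13/5}$]
Fix $u_0$ so that part 2 of Proposition~\ref{prop:trunc} holds for $u_0-1$, and
then fix $\Gamma$ large. Let $\cZ=(1-O(1/M))\rho_{M,d}$ be the weight of
admissible $M$-cliques.

\textbf{1) Replacing links.} Put $\delta_\pm=(K_2\eps\pm C_4\gamma)/b$ and
$f_\pm=\Phi(U+U'+\delta_\pm-b)$. Note that $\delta_\pm=o(\gamma)$. If $C_4$ is a
large constant, Proposition~\ref{prop:link} gives
\begin{equation}\label{eq:sandwich}
\iint AB(f-f_+)\,d\nu d\nu\le\frac{C\gamma e^{-\Gamma b}}{M^{1+2\kappa}},\qquad
\iint AB(f_--f)\,d\nu d\nu\le\frac{C\gamma e^{-\Gamma b}}{M^{1+2\kappa}} .
\end{equation}
Consider the weight of admissible cliques when each pair uses one of the kernels
$f,f_\pm$. On one pair $ij$, change $f$ to $f_+$, or $f_-$ to $f$. When the other
$M-2$ points are fixed, their links to $x_i$ and $x_j$ contribute a product
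$A(x_i)B(x_j)$. So the weight increases by at most the right side of
\eqref{eq:sandwich} times the weight $\cZ'$ of cliques on those $M-2$ points.

By part 1 of Proposition~\ref{prop:trunc}, applied twice, the weight before the
change is at least $M^{-2\kappa}e^{-2Cb}\cZ'$. Each change thus multiplies the
weight by at most $1+C\gamma/M$. If $\cZ_\pm$ is the weight with $f_\pm$ on every
pair, we obtain
\begin{equation}\label{eq:Zpm}
e^{-CM\gamma}\cZ_+\le\cZ\le e^{CM\gamma}\cZ_- .
\end{equation}

\textbf{2) Replacing nodes.} Let $\delta=\delta_\pm$, $u_1=u_0+\delta/2$ and
$\tilde F(u)=\nu(\text{regular},\ U+\delta/2\le u)$. Then $\cZ_\pm$ is the clique
weight for the kernel $\Phi(u+u'-b)$, with heights distributed according to
$\tilde F$ and restricted to $u\le u_1$. We claim that, for all $u\le u_1$,
\begin{equation}\label{eq:node}
\tilde F(u)=e^{K\eps+O(\gamma)}F_\infty(u)+O(\gamma M^{-\kappa}e^{-\Gamma b}).
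\end{equation}
Irregular points and heights below $-Cb$ are absorbed in the last term, by
\eqref{eq:tail}. For $-Cb\le u\le u_1$, \eqref{eq:F} and \eqref{eq:Finf} give
\[
\log\frac{F(u-\delta/2)}{F_\infty(u)}
=K_1\eps-\kappa b\delta+O(\gamma(1+|u|))=K\eps+O(\gamma(1+|u|)).
\]
This proves \eqref{eq:node} for $u\ge-\Gamma'$, with $\Gamma'$ any fixed number.
For $-Cb\le u<-\Gamma'$ it gives
$|F(u-\delta/2)-e^{K\eps}F_\infty(u)|\le\gamma e^{o(b)}F_\infty(-\Gamma')$. By
\eqref{eq:crude}, this is small enough if $\Gamma'$ is large.

When all heights but one are fixed, the remaining one enters through
\[
A(u)=\mathbf 1\{u\le u_1\}\prod_j\big(1-\Phi(u+u'_j-b)\big),\qquad u'_j\le u_1 .
\]
This function is non-increasing with values in $[0,1]$. It is therefore a
mixture, of total mass at most one, of indicators of half-lines $(-\infty,u]$
with $u\le u_1$. Also $A\ge1/2$ for $u\le-u_0-2$, so
$\int A\,dF_\infty\ge M^{-\kappa}e^{-Cb}$. Hence \eqref{eq:node} yields
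$\int A\,d\tilde F=e^{K\eps+O(\gamma)}\int A\,dF_\infty$.

We replace $\tilde F$ by $F_\infty$ at each of the $M$ nodes, and then remove the
restriction $u\le u_1$ by Proposition~\ref{prop:trunc}. The result is
$\cZ_\pm=e^{KM\eps+O(M\gamma)}\rho_{M,\infty}$. Together with \eqref{eq:Zpm} and
$M\gamma=L^{-1/4}M\eps+1/M$, this proves the theorem in this range.
\end{proof}

\paragraph{The range $L\ll d\le L^{13/5}$.}
Here $\eps\to\infty$, so we can afford to lose a constant factor per node. For a
set $A\subset\Omega^d$, let $\bar f(A)=\nu(A)^{-2}\iint_{A\times A}f\,d\nu d\nu$
be its density of missing links. The next statement holds in every dimension. Its
second part adapts the container argument of Kleitman and Winston \cite{KW}.

\begin{proposition}\label{prop:sets}
\begin{enumerate}
\item If $\bar f(A)\le1/(8M)$, then $\rho_{M,d}\ge(\nu(A)/4)^M$.
\item Fix $C_0$ and let $V\ge M^{-C_0}$. If $\bar f(A)\ge L^3/M$ whenever
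$\nu(A)\ge V$, then $\rho_{M,d}\le(3V)^M$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{1)} By Markov's inequality, at least half of $A$ consists of points whose
non-neighbours in $A$ have measure at most $\nu(A)/(4M)$. Choose such points one
at a time. At each step, those linked to all earlier choices have measure at
least $\nu(A)/4$.

\textbf{2)} We may assume $V<1/3$. Put $\varphi=L^3/M$. Given a clique
$x_1,\dots,x_M$, start from $D=\Omega^d$ and repeat the following while
$\nu(D)>2V$. Let $D^+$ be the set of points of $D$ whose non-neighbours in $D$
have measure at least $\varphi\nu(D)/2$. Then $\nu(D^+)\ge\nu(D)/2$, since
otherwise $D\setminus D^+$ would violate the hypothesis. If some unselected $x_i$
lies in $D^+$, select the first one, record $i$, and delete its non-neighbours
from $D$. Otherwise record $0$ and delete $D^+$.

Unselected points stay in $D$, and each step multiplies $\nu(D)$ by at most
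$1-\varphi/2$. So there are at most $n=O(M/L^2)$ steps. The record and the
selected points determine the final set $D$, which has measure at most $2V$. A
union bound over records gives
$\rho_{M,d}\le(M+2)^n(2V)^{M-n}=(2V)^Me^{O(M/L)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $L\ll d\le L^{13/5}$]
We first show that
\begin{equation}\label{eq:gauss}
\tfrac1M\log\rho_{M,\infty}=\log F_\infty(0)+O(\log L).
\end{equation}
Requiring all heights to be at most $0$ gives
$\rho_{M,\infty}\ge(F_\infty(0)/e)^M$, because $\Phi(-b)\le1/M$. For the converse
let $u=3b^{-1}\log L$ and $n=\lceil M/L\rceil$, so that $\Phi(2u-b)\ge L^5/M$.
According to whether or not fewer than $n$ heights exceed $u$,
\[
\rho_{M,\infty}\le2^MF_\infty(u)^{M-n}+e^{-\binom n2L^5/M}.
\]
Now \eqref{eq:Finf} gives \eqref{eq:gauss}.

In the present range $L^{1/5}\le\eps=o(L)$. The quantities $\log L$, $L^2/d$ and
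$\sqrt L(L/d)^{1/5}$ are all $o(\eps)$. Fix $y\in\mathbb R$ and put $u=y\eps/b$.
By \eqref{eq:F}, \eqref{eq:Finf} and \eqref{eq:Z},
\begin{equation}\label{eq:Fu}
F(u)=F_\infty(0)e^{(K_1+2\kappa y+o(1))\eps}=Z_*e^{2\kappa bu+o(\eps)}.
\end{equation}

Suppose $y<-K_2/2$, and let $A=\{U\le u\}$. Markov's inequality gives
\[
\bar f(A)\le\Big(\frac{Z_*e^{2\kappa bu}}{F(u)}\Big)^2m(b)\,e^{-b(b-2u)}
=\frac1Me^{(K_2+2y+o(1))\eps}\le\frac1{8M}.
\]
So $\rho_{M,d}\ge(F(u)/4)^M$ by Proposition~\ref{prop:sets}.

Suppose $y>-K_2/2$, and let $A$ be any set with $\nu(A)\ge4F(u)$. Fix a small
$\eta\in(0,1/4)$. By \eqref{eq:tail}, one of the sets
\[
A\cap\{u<U\le\eta b\},\qquad A\cap\{\eta b<U\le Cb\}
\]
has measure at least $\nu(A)/4$. Let $P_1=P_2$ be $\nu$ conditioned on that set.
In the first case, \eqref{eq:Fu} shows that Proposition~\ref{prop:lower} applies
with $\ell=5\kappa\eta L$ and $t=b-2u$. It gives
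\[
\bar f(A)\ge M^{-1}e^{(K_2+2y-C\sqrt\eta-o(1))\eps},
\]
with $C$ independent of $\eta$. In the second case it applies with $\ell=O(L)$
and $t=(1-2\eta)b$, and gives $\bar f(A)\ge M^{-(1-2\eta)^2-o(1)}$. For small
$\eta$ both bounds exceed $L^3/M$. So $\rho_{M,d}\le(12F(u))^M$ by
Proposition~\ref{prop:sets}.

Letting $y$ tend to $-K_2/2$ from each side, we obtain
$\frac1M\log\rho_{M,d}=\log F_\infty(0)+(K+o(1))\eps$. Subtracting
\eqref{eq:gauss} completes the proof.
\end{proof}

\section{A transport problem governs cliques in logarithmic dimension}
\label{sec:log}

At $d\asymp\log M$, the correction in Theorem~\ref{thm:main} would be as large as
the exponent itself, and a different formula is needed. Write $\KL$ for relative
entropy. For a probability measure $\varsigma$ on $\Omega$ and $R>0$, define
\begin{align*}
\mathcal W(\varsigma,R)&=\sup\Big\{\int|x-y|^p\,d\Pi:\
\Pi\text{ has both marginals }\varsigma,\
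\KL(\Pi|\varsigma\otimes\varsigma)\le R\Big\},\\
\mathcal D(R)&=\inf\big\{\KL(\varsigma|\tau):\
\mathcal W(\varsigma,R)\le\mu\big\}.
\end{align*}
Transport with an information constraint was studied by Bai, Wu and \"Ozg\"ur
\cite{BWO}, and related entropy formulas describe small-set expansion in product
spaces \cite{YAC}. Here convexity reduces the problem to a single law on the
line. We use the quantile coupling of Talagrand's transport inequality
\cite{Talagrand}.

\begin{theorem}\label{thm:log}
Let $\tau$ have a log-concave density with compact support, and let
$1\le p<\infty$. If $M\to\infty$ and $(\log M)/d\to R\in(0,\infty)$, then
\[
\frac1{Md}\log\rho_{M,d}\to-\mathcal D(R),\qquad\text{whereas}\qquad
\frac1{Md}\log\rho_{M,\infty}\to-\kappa R .
\]
The function $\mathcal D$ is bounded, and
$\mathcal D(R)=\kappa R-(K+o(1))R^{3/2}$ as $R\to0$.
\end{theorem}

\begin{proof}
The function $g$ is strictly convex on $\Omega$, so $\beta>0$. The Gaussian limit
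follows from \eqref{eq:gauss} and \eqref{eq:Finf}, which do not involve $d$.
Conditioning $\tau$ on an interval of length $\mu^{1/p}$ shows that $\mathcal D$
is bounded. Note also that $\mathcal W(\varsigma,\cdot)$ is concave, hence
continuous on $(0,\infty)$.

\textbf{1) Lower bound on $\rho_{M,d}$.} Take $\varsigma$ of finite relative
entropy with $\mathcal W(\varsigma,R)\le\mu$. Contracting it by a factor $1-\eta$
towards a mode of $\tau$ multiplies $\mathcal W$ by $(1-\eta)^p$. It raises
$\KL(\varsigma|\tau)$ by at most $-\log(1-\eta)$. We may therefore assume that
$\mathcal W(\varsigma,R')<\mu$ for some $R'>R$.

Let $A$ be the set of points whose coordinates have empirical law within $\eta$
of $\varsigma$, in a metric for weak convergence. Sanov's theorem gives
$\nu(A)\ge e^{-d\,\KL(\varsigma|\tau)-o(d)}$. Let $\mathcal C_\eta$ be the
compact set of laws $\Pi$ on $\Omega^2$ whose marginals are within $\eta$ of
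$\varsigma$ and which satisfy $\int|x-y|^pd\Pi\ge\mu-\eta$. An unlinked pair in
$A\times A$ has joint empirical law in $\mathcal C_\eta$. By lower
semicontinuity,
\[
\lim_{\eta\downarrow0}\inf_{\mathcal C_\eta}\KL(\cdot|\tau\otimes\tau)
=\inf_{\mathcal C_0}\KL(\cdot|\tau\otimes\tau)\ge2\KL(\varsigma|\tau)+R'.
\]
For small $\eta$, Sanov's upper bound now gives
$\bar f(A)\le e^{-d(R+R')/2}\le1/(8M)$. Part 1 of Proposition~\ref{prop:sets}
yields the lower bound.

\textbf{2) Upper bound on $\rho_{M,d}$.} Fix $0\le D<\mathcal D(R)$; if there is
no such $D$, there is nothing to prove. By part 2 of Proposition~\ref{prop:sets},
it suffices to exclude a subsequence of sets $A$ with $\nu(A)\ge e^{-dD}$ and
$\bar f(A)<L^3/M$.

Generate $x\sim\nu(\cdot|A)$ by setting $x^k=Q_k(u_k)$. Here the $u_k$ are
independent and uniform on $(0,1)$, and $Q_k$ is the quantile function of $x^k$
given the earlier coordinates. Let $\mathcal H(Q)$ be the entropy, relative to
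$\tau$, of the law with quantile function $Q$. The chain rule gives
$\sum_k\E\mathcal H(Q_k)=-\log\nu(A)\le dD$.

The functional $\mathcal H$ is lower semicontinuous on $L^1(0,1)$. It is convex
because $\tau$ is log-concave; this is displacement convexity \cite{McCann}. By
Jensen's inequality, $\bar Q=d^{-1}\sum_k\E Q_k$ satisfies
$\mathcal H(\bar Q)\le D$. By Helly's theorem, along a further subsequence
$\bar Q$ converges almost everywhere to the quantile function $Q$ of a law
$\varsigma$, and $\KL(\varsigma|\tau)\le D$.

Since $D<\mathcal D(R)$, we have $\mathcal W(\varsigma,R)>\mu$. By continuity,
there are $\eta>0$ and a coupling $\Pi$ with
$I=\KL(\Pi|\varsigma\otimes\varsigma)<R$ and $\int|x-y|^pd\Pi\ge\mu+3\eta$. The
density
\[
\phi(u,u')=\frac{d\Pi}{d(\varsigma\otimes\varsigma)}\big(Q(u),Q(u')\big)
\]
on $(0,1)^2$ has uniform marginals, and $\iint\phi\log\phi=I$. Draw i.i.d.\ pairs
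$(u_k,u_k')$ from $\phi$. Generate $x$ from the $u_k$ and $y$ from the $u'_k$ as
above. The pair $(u_k,u_k')$ is independent of the two quantile functions used at
step $k$. As $p\ge1$, Jensen's inequality gives, for large $d$,
\[
\frac1d\,\E\|x-y\|_p^p\ge\iint|\bar Q(u)-\bar Q(u')|^p\phi(u,u')\,du\,du'
\ge\mu+2\eta .
\]
Since $\|x-y\|_p^p/d$ is bounded, $x$ and $y$ are unlinked with probability
bounded away from zero. By the law of large numbers,
$\prod_k\phi(u_k,u_k')\le e^{d(I+R)/2}$ with probability tending to one. Changing
measure to independent uniform variables makes $x$ and $y$ independent samples
from $\nu(\cdot|A)$. Hence $\bar f(A)\ge ce^{-d(I+R)/2}>L^3/M$, a contradiction.

\textbf{3) Small $R$.} Let $R_n\to0$. Choose $M_n,d_n$ so large that $1/M_n$ and
$|(\log M_n)/d_n-R_n|$ are at most $R_n^2$, and that the two limits just proved
are attained to within $R_n^2$. Along this sequence Theorem~\ref{thm:main} gives
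$\kappa R_n-\mathcal D(R_n)=(K+o(1))R_n^{3/2}$.
\end{proof}

\section{Discussion}

We have determined how far the clique formula of \cite{EAGR} extends beyond fixed
$M$. For $K\ne0$ and $d\gg\log M\to\infty$, the answer depends on the accuracy
required. The logarithm of the density is always correct to leading order. The
density per node, $\rho_{M,d}^{1/M}$, is asymptotically correct exactly when
$d\gg\log^3M$. The density itself is asymptotically correct exactly when
$d\gg M^2\log^3M$.

The sign of the error matters when the graph serves as a null model. On the
hypercube with $p=1$ or $p=2$ we have $K>0$. The Gaussian formula then
underestimates the expected number of large cliques, so chance clusters look more
significant than they are. Our results are asymptotic in $M$, and are not meant
as numerical predictions for the sizes $M\le5$ simulated in \cite{EAGR}.

Some cases remain open. If $K=0$, Theorem~\ref{thm:main} shows that the formula
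holds at least for $M=o(\sqrt d/\log^{5/4}d)$, but it does not locate the
breakdown. We have not treated unbounded coordinates, and we do not know whether
Theorem~\ref{thm:log} survives without its convexity assumptions.

\appendix
\section{The constant $K$ on the hypercube}
\label{app:cube}

Let $\tau$ be uniform on $[-\frac12,\frac12]$. For both $p=1$ and $p=2$ one finds
$g(x)=x^2-\frac1{12}$. So $\beta=1/180$ and $\E[g^3]=1/3780$.

For $p=2$ we have $w=-2xy$. Hence $\sigma^2=1/36$, $\kappa=5/4$,
$\E[gw^2]=7/3780$ and $\E[gg'w]=\E[w^3]=0$. Equation~\eqref{eq:K} gives
\[
K=\frac{432\sqrt2}{3780}\Big(\frac{175}8-\frac{125}{48}\Big)
=\frac{185\sqrt2}{84}.
\]

For $p=1$, let $h=|X-Y|-\frac13=g+g'+w$. Direct integration gives
\[
\E[h^2]=\frac1{18},\qquad\E[gg'w]=\E[gg'h]=-\frac1{3780},\qquad
\E[gh^2]=\frac7{3780},\qquad\E[h^3]=\frac{28}{3780}.
\]
Hence $\sigma^2=2/45$ and $\kappa=2$. The identities
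\[
\E[gh^2]=\E[g^3]+2\E[gg'w]+\E[gw^2],\qquad
\E[h^3]=2\E[g^3]+6\E[gg'w]+6\E[gw^2]+\E[w^3]
\]
give $\E[gw^2]=8/3780$ and $\E[w^3]=-16/3780$. Therefore
\[
K=\frac{135\sqrt5}{3780}\Big(-\frac{32}3+32+64+\frac{16}3\Big)
=\frac{68\sqrt5}{21}.
\]

\end{document}
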